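\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{rems}[lemma]{Remarks}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\newcommand{\cl}[1]{\overline{#1}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}

\title{Symmetry \& Equilibria: Ize's Conjecture}
\author{Claude}
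\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A critical point of an analytic function always emits arcs along which the gradient is radial. For equivariant vector fields that are not gradients, Ize conjectured that absolute irreducibility of the action generically forces such branches. We prove the conjecture for every infinite compact linear group and, in each dimension, for all but finitely many finite groups. We also show that exceptions exist, so that the conjecture as stated is false.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let a compact Lie group $G$ act orthogonally on a real vector space $V$, and let $F:V\to V$ be an equivariant vector field vanishing at the origin. For gradient fields, Arjevani \cite{A} studies the critical points adjacent to the origin through \emph{tangency arcs}, the curves leaving the origin along which $F(x)$ is a multiple of $x$. These arcs are the branches of equilibria that bifurcate in the family $F(x)+\lambda x$, and they carry part of the symmetry of the origin to the critical points they meet. Their existence has a variational source: a function attains its extrema on every sphere.

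In this article we ask whether symmetry alone produces the arcs. This is the basic existence question of steady state equivariant bifurcation theory, and the expectation that it does, for absolutely irreducible actions, is known as Ize's conjecture. The answer depends on the size of the group. Continuous symmetry always forces bifurcation. A finite group that is large for its dimension forces it generically. A small finite group need not: there is an open set of equivariant families in which a stable equilibrium loses stability through a real eigenvalue and no new equilibrium appears.

The proofs use weights of compact groups, semialgebraic geometry, and one perturbation computation carried out by hand. The results quoted from the literature are stated where they are needed, mostly in two short preliminary sections.

\section{Main results: existence of symmetry breaking branches}
This section gives an overview. Precise statements are in Sections~\ref{sec:cont} and~\ref{sec:fin}.

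Representations are finite dimensional, real and orthogonal. We write $G^0$ for the identity component of $G$, $G_x$ for the isotropy group of $x$, and $V^H$ for the fixed point space of a subgroup $H$. A representation is \emph{absolutely irreducible} if the only linear maps commuting with $G$ are the real scalars. We denote by $\cP^r(G)$ the space of equivariant polynomial maps $V\to V$ of degree at most $r$, and by $\cP^r_0(G)$ the subspace of those without constant or linear terms.

\begin{definition}[Bifurcation problems]\label{def:bif}
Let $(V,G)$ be a representation.
\begin{enumerate}[leftmargin=*]
\item A \emph{bifurcation problem} is a smooth map $X:V\times\RR\to V$, equivariant in the first variable, with $X(0,\lambda)=0$ and $D_xX(0,\lambda)=\lambda I$.
\item The problem \emph{bifurcates} if $(0,0)$ is a limit of zeros $(x,\lambda)$ of $X$ with $x\ne0$.
\item The representation \emph{bifurcates generically} if, for some $r$ and some open dense set $\cU\subseteq\cP_0^r(G)$, every problem whose $r$-jet $j_0^rX(\cdot,0)$ lies in $\cU$ bifurcates.
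\end{enumerate}
\end{definition}
On a nontrivial absolutely irreducible representation, every equivariant family whose eigenvalues at the origin cross zero with nonzero speed has the form (1) after a change of parameter. If $X$ is analytic, or definable in an o-minimal structure, the Curve Selection Lemma turns (2) into an arc of zeros. For $X=F+\lambda I$ this is a tangency arc.

The conjecture is recorded in Field's memoir \cite{F} as a communication of J.~Ize; see \cite{LM}. It makes two claims about every absolutely irreducible representation of a compact Lie group.
\begin{enumerate}
\item[(I)] The representation bifurcates generically.
\item[(II)] Some fixed point space $V^H$ has odd dimension.
\end{enumerate}
The second claim was the intended proof of the first. It implies, by degree theory, that every problem bifurcates. The case $\dim V^H=1$ is the equivariant branching lemma of Cicogna and Vanderbauwhede (see \cite{GSS}), and it covers the standard representation of $S_d$ studied in \cite{FR,AF}.

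Lauterbach and Matthews \cite{LM} disproved (II) by means of infinite families of finite groups acting on $\RR^4$. Further families, on $\RR^8$, were found by Lauterbach \cite{L} and by Lauterbach and Schwenker \cite{LS}. In the cases where these works determine the bifurcation behavior, branches of equilibria nevertheless exist generically. To our knowledge, (I) has remained open, and so has (II) for groups of positive dimension.

Our first result proves both claims for all such groups.

\begin{thm*}[Continuous symmetry, see Corollary~\ref{cor:cont}]
Every absolutely irreducible representation of a compact Lie group with infinite image has a fixed point space of odd dimension. More generally, if $V^{G^0}=0$, then every bifurcation problem on $V$ bifurcates if and only if $V$ has no invariant complex structure.
\end{thm*}

For finite groups (II) fails infinitely often in a single dimension, and a different argument is required. A large finite subgroup of $O(n)$ is close to a group with continuous symmetry, and the two cannot be told apart by jets of low order. We show that the branches of the continuous group generically survive.

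\begin{thm*}[Large finite groups, see Theorem~\ref{thm:large}]
In each dimension, claim \textup{(I)} holds for all but finitely many conjugacy classes of finite groups.
\end{thm*}

This accounts at once for all but finitely many members of any family of counterexamples to (II) in a fixed dimension, with no computation of equivariants. The exceptions cannot be removed.

\begin{thm*}[Failure of the conjecture, see Theorem~\ref{thm:ex}]
There is an absolutely irreducible representation of a group of order $160$ on $\RR^8$, and a nonempty open set of equivariant $3$-jets, such that no problem with one of these jets bifurcates.
\end{thm*}

The open set has a gradient field in its closure. Thus an arbitrarily small perturbation that keeps all the symmetry can destroy every tangency arc of a gradient. For finite groups, the variational hypothesis in \cite{A} cannot be dropped, even generically.

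\section{Applications}
We record three consequences. None is used in the later sections.

\subsection{Tangency arcs and global branches}
Call a representation \emph{odd} if it contains, with odd multiplicity, an absolutely irreducible representation on which $G^0$ acts nontrivially. Its dimension may well be even. Theorem~\ref{thm:cont} shows that an odd representation has a fixed point space of odd dimension.

Let $F$ be an analytic equivariant field with $F(0)=0$, and suppose the generalized eigenspace of $DF(0)$ for a real eigenvalue $\eta_0$ is odd. On a suitable fixed point space, $\det(DF(0)-\eta I)$ changes sign at $\eta_0$. By Proposition~\ref{prop:kras} and the Curve Selection Lemma, $F$ has a tangency arc tangent to an $\eta_0$-eigenvector. Neither a potential nor a genericity assumption is needed.

The same reasoning applies to partial differential equations.

\begin{cor}
Let $G$ act continuously and linearly on a real Banach space $B$. Let $T:B\times\RR\to B$ be continuous, compact and equivariant, with $T(w,\mu)=\mu Aw+o(\|w\|)$ locally uniformly in $\mu$, where $A$ is linear and compact. If the generalized eigenspace $V$ of $A$ for $1/\mu_0$ is odd, then the closure of the set of nontrivial solutions of $w=T(w,\mu)$ contains a continuum through $(0,\mu_0)$ which is unbounded or contains another point $(0,\mu_1)$.
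\end{cor}
\begin{proof}
Rabinowitz's theorem \cite{R} gives this conclusion whenever $1/\mu_0$ has odd algebraic multiplicity. Choose $H$ with $\dim V^H$ odd and apply it in $B^H$.
\end{proof}

\subsection{Permutation symmetry}
Let $(\RR^8,\Theta)$ and the cubic field $F_\eps$ be as in Section~\ref{sec:ex}. The wreath product $\Theta\wr S_d$ acts on $d\times 8$ matrices by transforming and permuting the rows. A commuting linear map is scalar on each row, and the scalars agree, so the action is absolutely irreducible. Let $F_\eps$ act row by row. A nonzero row of an eigenvector of this map would be an eigenvector of $F_\eps$. Theorem~\ref{thm:ex} and Lemma~\ref{lem:open} therefore give the following.

\begin{cor}
Claim \textup{(I)} fails in every dimension divisible by $8$.
\end{cor}

\subsection{Oscillation from a real eigenvalue}
Consider, on $(\RR^8,\Theta)$,
\begin{equation}\label{eq:ode}
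\dot w=\lambda w-|w|^2w-F_\eps(w).
\end{equation}
For small $\eps>0$ the origin is the only equilibrium, for every $\lambda$. Periodic orbits appear in place of the missing branches.

To see this, write $w=(x,y)\in\CC^2\oplus\CC^2$ and restrict to real $x$ and $y$. This is a fixed point space, because $\Theta$ contains complex conjugation. For $\lambda=1$ and $\eps=0$ the circle $\{|x|=1,\ y=0\}$ consists of equilibria with normal eigenvalues $-2,-1,-1$. A compact normally hyperbolic invariant manifold persists under $C^1$-small perturbations \cite{Fe}. For small $\eps>0$ the perturbed circle contains no equilibrium, and so is a periodic orbit. Rescaling gives, for every $\lambda>0$, a periodic orbit with amplitude of order $\sqrt\lambda$ and period of order $1/\lambda$. For small $\lambda$ the argument applies equally to every problem whose $3$-jet is close to that of (\ref{eq:ode}).

\section{Continuous symmetry}\label{sec:cont}

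\subsection{Preliminaries}
\subsubsection{Degree and complex structures}
We use Krasnoselskii's theorem in its finite dimensional form (see \cite{R}).

\begin{prop}\label{prop:kras}
Let $X:\RR^m\times\RR\to\RR^m$ be $C^1$ with $X(0,\lambda)=0$. If $\det D_xX(0,\lambda)$ changes sign at $\lambda_0$, then $(0,\lambda_0)$ is a limit of zeros of $X$ with $x\ne0$.
\end{prop}
Equivariant maps preserve fixed point spaces. Hence, if $\dim V^H$ is odd, every bifurcation problem bifurcates inside $V^H$.

An \emph{invariant complex structure} is an equivariant linear map whose square is $-I$. An irreducible representation that is not absolutely irreducible has one, and so does the sum of two copies of any representation. Where one exists, all fixed point spaces have even dimension.

\subsubsection{Weights}\label{sec:weights}
See \cite{BtD} for the following facts. Let $\TT$ be a maximal torus of $G^0$ and $N$ its normalizer in $G$. The group $N/\TT$ is finite. We write the characters of $\TT$ additively and measure their length with an $\mathrm{Ad}(G)$-invariant inner product, so that $N$ permutes them isometrically. Once positive roots are chosen, every coset of $G^0$ contains an element of $N$ that preserves them.

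Suppose $E'$ is a space of highest weight vectors of weight $\chi$ in a complex $G^0$-module, and let $U$ be the $G^0$-module it generates. Then the $\chi$-weight space of $U$ is $E'$. The weights of $U$ of length $|\chi|$ are the Weyl conjugates of $\chi$, and $\chi$ is the only dominant one among them.

\subsection{An Euler characteristic formula}
The next lemma adapts the geometric form of explicit Brauer induction, due to Snaith \cite{Sn} and Symonds \cite{Sy}, to groups that contain antilinear maps.

\begin{lemma}\label{lem:euler}
Let a compact Lie group $\Gamma$ act on a Hermitian space $Y$ by unitary and antiunitary maps. Suppose the image of a normal subgroup $\TT$ of finite index is the group of unit scalars. For every invariant complex subspace $W\subseteq Y$ there are nonzero vectors $x_1,\dots,x_m\in W$ and signs such that
\[
\dim_\RR\Hom_\Gamma(W,Y)=\sum_{j=1}^m\pm\dim_\RR Y^{\Gamma_{x_j}},
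\]
where $\Hom_\Gamma$ denotes the real linear equivariant maps.
\end{lemma}
\begin{proof}
The finite group $\Gamma/\TT$ acts smoothly on the complex projective space $\PP(W)$, which therefore has an invariant triangulation \cite{I}. After barycentric subdivision, an element that preserves a simplex fixes it pointwise. Let $\ell_\sigma\subseteq W$ be the complex line given by the barycenter of a simplex $\sigma$. The external direct sums $C_k=\bigoplus_{\dim\sigma=k}\ell_\sigma$ are real representations of $\Gamma$. We claim that
\begin{equation}\label{eq:euler}
W=\sum_k(-1)^kC_k
\end{equation}
as virtual real representations.

Compare characters at $\gamma\in\Gamma$. On the right, only the simplices fixed by $\gamma$ contribute. An antilinear map has real trace zero, so both sides vanish if $\gamma$ is antiunitary. If $\gamma$ is unitary, with eigenspaces $W_\mu$ in $W$, the fixed simplices triangulate the disjoint union of the spaces $\PP(W_\mu)$. The Euler characteristic of $\PP(W_\mu)$ is $\dim_\CC W_\mu$. Both characters thus equal $\sum_\mu2\re(\mu)\dim_\CC W_\mu$, which proves (\ref{eq:euler}).

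By Frobenius reciprocity,
\[
\dim\Hom_\Gamma(W,Y)=\sum_\sigma(-1)^{\dim\sigma}\dim\Hom_{\Gamma_\sigma}(\ell_\sigma,Y),
\]
the sum ranging over representatives of the orbits of simplices. Take $0\ne x\in\ell_\sigma$. Then $\Gamma_\sigma=\TT\,\Gamma_x$. A real linear map $\ell_\sigma\to Y$ commutes with $\TT$ exactly when it is complex linear, that is, of the form $cx\mapsto cy$. Such a map commutes with $\Gamma_x$ exactly when $y\in Y^{\Gamma_x}$. Hence $\Hom_{\Gamma_\sigma}(\ell_\sigma,Y)\cong Y^{\Gamma_x}$.
\end{proof}

\subsection{Fixed point spaces of odd dimension}

\begin{thm}\label{thm:cont}
Suppose $(V,G)$ contains, with odd multiplicity, an absolutely irreducible representation on which $G^0$ acts nontrivially. Then some closed subgroup of $G$ has a fixed point space of odd dimension.
\end{thm}
\begin{proof}
We shall find a closed subgroup $H\subseteq N$ such that
\begin{equation}\label{eq:diff}
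\dim V^H-\dim V^{H\TT}\ \text{ is odd.}
\end{equation}
One of $H$ and $H\TT$ is then as required. The summand $V^{G^0}$ contributes nothing to this difference, and a summand with an invariant complex structure contributes an even number. We may therefore assume that $V=V_1\oplus\dots\oplus V_s$, $s\ge1$, where the $V_i$ are absolutely irreducible, pairwise non-isomorphic, and nontrivial on $G^0$.

Let $\chi$ be a weight of the complexification $V_\CC$ of maximal length. It is nonzero, since the conjugates of $\TT$ cover $G^0$. Let $E$ be its weight space, put $E_i=E\cap(V_i)_\CC$, and number the summands so that $E_1\ne0$. Define
\[
\Gamma^+=\{g\in N\mid g\chi=\chi\},\qquad \Gamma=\{g\in N\mid g\chi=\pm\chi\}.
\]
Choose positive roots for which $\chi$ is dominant. For a positive root $\alpha$ we have $|\chi+\alpha|>|\chi|$, so $E$ consists of highest weight vectors.

\emph{Step 1: the nonzero $E_i$ are irreducible and pairwise non-isomorphic $\Gamma^+$-modules.} Let $E'\subseteq E$ be $\Gamma^+$-invariant and let $U$ be the $G^0$-module it generates. The $G$-module generated by $E'$ is $\sum_g gU$, where $g$ runs over elements of $N$ that preserve the positive roots. For such $g$, the character $g^{-1}\chi$ is dominant and has length $|\chi|$. By Section~\ref{sec:weights}, the $\chi$-weight space of $gU$ is zero unless $g\in\Gamma^+$, in which case it is $gE'=E'$. Thus $E'$ is the intersection of $E$ with a $G$-submodule of $V_\CC$. Every such submodule is a sum of some of the $(V_i)_\CC$. So every $\Gamma^+$-submodule of $E$ is a sum of some of the $E_i$, and the assertion follows.

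\emph{Step 2: $\Gamma\ne\Gamma^+$.} Take $E'=E_1$ above, so that $\sum_ggU=(V_1)_\CC$. As $V_1$ is real, $-\chi$ is a weight of some $gU$. Then $g^{-1}(-\chi)$ is a weight of $U$ of length $|\chi|$, hence a Weyl conjugate of $\chi$. So some element of $N$ sends $\chi$ to $-\chi$.

\emph{Step 3.} Put $Y=V\cap(E\oplus\cl E)$ and $W=Y\cap V_1$. Projection onto $E$ identifies $Y$ with $E$ and $W$ with $E_1$, making them complex vector spaces. The torus acts on $Y$ by the scalars $\chi(t)$, the elements of $\Gamma^+$ act linearly, and those of $\Gamma\setminus\Gamma^+$ antilinearly. An element of $\Hom_\Gamma(W,Y)$ commutes with $\TT$ and so is complex linear. By Step~1 it is a complex multiple of the inclusion, and by Step~2 the multiple is real. Hence $\dim_\RR\Hom_\Gamma(W,Y)=1$.

By Lemma~\ref{lem:euler}, $\dim Y^H$ is odd for some $H=\Gamma_x$ with $0\ne x\in W$. This group contains $\ker\chi$. The characters trivial on $\ker\chi$ are the integer multiples of $\chi$, so by maximality $V^{\ker\chi}=V^\TT\oplus Y$. Both summands are $H$-invariant. Therefore $V^H=V^{H\TT}\oplus Y^H$, which gives (\ref{eq:diff}).
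\end{proof}

\begin{cor}[Ize's conjecture for infinite groups]\label{cor:cont}
If $V^{G^0}=0$, the following are equivalent.
\begin{enumerate}[leftmargin=*]
\item Every bifurcation problem on $V$ bifurcates.
\item $V$ has no invariant complex structure.
\item Some fixed point space has odd dimension.
\end{enumerate}
All three hold if $V$ is absolutely irreducible and $G$ has infinite image in $O(V)$.
\end{cor}
\begin{proof}
If $A$ is an invariant complex structure, $\lambda x+|x|^2Ax$ vanishes only at $x=0$. So (1) implies (2). If (2) holds, some absolutely irreducible constituent has odd multiplicity, and Theorem~\ref{thm:cont} gives (3). Proposition~\ref{prop:kras} shows that (3) implies (1). For the last assertion, $V^{G^0}$ is a proper invariant subspace, hence zero, and (2) is immediate.
\end{proof}

\section{Finite symmetry}\label{sec:fin}

\subsection{Preliminaries}
\subsubsection{Subgroups of $O(n)$}
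The closed subgroups of $O(n)$ form a compact space in the Hausdorff metric. By Jordan's theorem, every finite subgroup of $O(n)$ has an abelian subgroup whose index is bounded in terms of $n$. By a theorem of Montgomery and Zippin \cite{MZ}, every closed subgroup $K\subseteq O(n)$ has a neighborhood such that each subgroup contained in it is conjugate to a subgroup of $K$.

For such a $K$, the ring of invariant polynomials is finitely generated, and the equivariant polynomial maps form a finitely generated module over it \cite[Chapter XII]{GSS}.

\subsubsection{Semialgebraic sets}
If $\Sigma$ is nonempty and semialgebraic, then $\dim(\cl\Sigma\setminus\Sigma)<\dim\Sigma$ \cite[Section 2.8]{BCR}. We also need \L ojasiewicz's inequality in the following form \cite[Section 2.6]{BCR}.

\begin{prop}\label{prop:loj}
Let $\phi$ and $\psi$ be continuous semialgebraic functions on a locally closed semialgebraic set $\cA$, with $\phi^{-1}(0)\subseteq\psi^{-1}(0)$. Then $\psi^k=\beta\phi$ for some integer $k\ge1$ and some continuous function $\beta$ on $\cA$.
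\end{prop}

\subsection{Limits of finite groups}
The observation that a limit of finite groups has abelian identity component goes back to Turing \cite{T}.

\begin{lemma}\label{lem:limit}
Let $G_i\subseteq O(n)$ be finite groups with $|G_i|\to\infty$. After conjugating and passing to a subsequence, there is a closed subgroup $K$ containing every $G_i$ such that
\begin{enumerate}[leftmargin=*]
\item $K^0$ is a torus $\TT$ of positive dimension, and $G_i\TT=K$;
\item for each $r$, $\cP^r(G_i)=\cP^r(K)$ for all large $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $G_i\to K$. For large $i$ there are $g_i$ with $g_iG_ig_i^{-1}\subseteq K$, and we may assume $g_i\to g$. Then $gKg^{-1}\subseteq K$. The two groups have the same dimension and number of components, so they are equal. After conjugating, therefore, $G_i\subseteq K$ and $G_i\to K$. In particular $K$ is infinite, and $G_i$ eventually meets each of its components. Passing to the limit in Jordan's theorem shows that $K$ is a finite union of cosets of a closed abelian subgroup. This proves (1).

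A weak limit of the uniform measures on the $G_i$ is invariant under every limit of elements of the $G_i$, and so is the Haar measure of $K$. The integer $\dim\cP^r(G_i)$ is the average over $G_i$ of a fixed character of $O(n)$. It therefore converges to $\dim\cP^r(K)$. Since $\cP^r(K)\subseteq\cP^r(G_i)$, (2) follows.
\end{proof}

\subsection{Finite determinacy}
The branches supplied by Theorem~\ref{thm:cont} for the limit group consist of circles of equilibria. When the symmetry is broken to $G_i$, a drift may develop along these circles. However, an element of $G_i$ reflects each circle, and the drift vanishes at the fixed points of the reflection. That generic branches persist under symmetry breaking terms of high order is the idea of Field's \emph{strong determinacy} \cite{F}. We give a direct proof of the statement we need.

\begin{prop}\label{prop:det}
Let $K\subseteq O(V)$ be closed and absolutely irreducible, with $K^0=\TT$ a torus of positive dimension. There are integers $r_0\le r$ and an open dense set $\cU\subseteq\cP_0^{r_0}(K)$ with the following property. If $G\subseteq K$ satisfies $G\TT=K$ and $\cP^r(G)=\cP^r(K)$, then every bifurcation problem on $(V,G)$ whose $r_0$-jet lies in $\cU$ bifurcates.
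\end{prop}
\begin{proof}
Apply the proof of Theorem~\ref{thm:cont} to $K$ and keep its notation. Here $\TT$ is normal, $V^\TT=0$ and $Y=W=V^{\ker\chi}$. Thus $V^H=W^H$ has odd dimension. It is not a complex subspace, so $H$ contains an element $h$ that acts antilinearly on $W$.

\emph{Step 1: a finite model for $1$-jets.} Let $\pi_1,\dots,\pi_l$ be homogeneous generators of the invariants of $K$, of positive degree. Let $F_1,\dots,F_m$ be homogeneous generators of the equivariants. Put
\[
r_0=\max\deg\pi_i+\max\deg F_j,\qquad \cP=\cP^{r_0}(K),\qquad\cP_0=\cP_0^{r_0}(K).
\]
By absolute irreducibility, $\cP=\RR I\oplus\cP_0$.

A homogeneous equivariant of degree greater than $r_0$ is a linear combination of terms $\pi^\alpha F_j$ with $|\alpha|\ge2$. Given $x\in V$, replace the monomial $\pi^\alpha$ by its affine approximation, as a function of $\pi$, at the point $\pi(x)$. The resulting term lies in $\cP$, has the same value and derivative at $x$, and tends to zero in $\cP$ as $x\to0$. For each $r\ge r_0$ we obtain linear maps $\Lambda_x:\cP^r(K)\to\cP$, continuous in $x$, such that
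\begin{equation}\label{eq:model}
j^1_x(\Lambda_xF)=j^1_xF,\qquad \Lambda_0F=j_0^{r_0}F .
\end{equation}

A smooth equivariant field is a local $C^1$-limit of polynomial ones: approximate and average over $K$. The $1$-jets at $x$ of the elements of $\cP$ form a linear, hence closed, subspace. By (\ref{eq:model}) they therefore include the $1$-jets of all smooth equivariant fields. Using a tubular neighborhood of the orbit $Kx$, we deduce two facts.
\begin{enumerate}[label=(\alph*)]
\item $\{p(x)\mid p\in\cP\}=V^{K_x}$.
\item Some $p\in\cP$ has $p(x)=0$ and $Dp(x)$ equal to the orthogonal projection onto the normal space of $Kx$.
\end{enumerate}
For (b), take the gradient of half the squared distance to the orbit.

\emph{Step 2: degenerate zeros.} Let $0\ne x\in V^H$. The tangent space of $Kx$ at $x$ is spanned by $ix$, so $Dp(x)ix=0$ whenever $p\in\cP$ vanishes at $x$. The zero eigenvalue is then algebraically simple exactly when the polynomial
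\[
\Delta(p,x)=\frac{d}{ds}\Big|_{s=0}\det\big(Dp(x)+sI\big)
\]
is nonzero, and in that case $\Delta$ is the product of the other eigenvalues.

As $x$ ranges over $V^H\setminus\{0\}$, only finitely many subspaces $V^{K_x}$ occur. Indeed, $K_x$ lies in $\Gamma$, contains $\ker\chi$, and is generated by $h$ and $K_x\cap\Gamma^+$. On $W$, every element of $\Gamma^+$ is a scalar multiple of one of finitely many unitary maps. So $V^{K_x}$ is the intersection of $W^h$ with some of their eigenspaces.

For each such subspace $U$, the set of $x\in V^H\setminus\{0\}$ with $V^{K_x}=U$ is semialgebraic by (a), and is contained in $U$. For $x$ in this set, (a) and (b) show that $\{p\mid p(x)=0,\ \Delta(p,x)=0\}$ has codimension at least $\dim U+1$ in $\cP$. Consequently the semialgebraic set
\[
\Sigma=\{(p,|x|)\mid 0\ne x\in V^H,\ p(x)=0,\ \Delta(p,x)=0\}\subseteq\cP\times\RR
\]
has dimension at most $\dim\cP-1$. Its frontier has dimension at most $\dim\cP-2$, which is less than $\dim\cP_0$. Hence
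\[
\cU=\{p\in\cP_0\mid(p,0)\notin\cl\Sigma\}
\]
is open and dense in $\cP_0$.

On the locally closed semialgebraic set
\[
\cA=\{(p,x)\in\cP\times V^H\mid p(x)=0,\ (p,|x|)\notin\cl\Sigma\},
\]
$\Delta$ vanishes only where $x=0$. By Proposition~\ref{prop:loj},
\begin{equation}\label{eq:loj}
|x|^k=\beta(p,x)\,\Delta(p,x)\quad\text{on }\cA,
\end{equation}
with $k\ge1$ and $\beta$ continuous. We set $r=\max\{r_0,2k+1\}$. This number depends only on $K$.

\emph{Step 3: persistence.} Let $G$ and a problem $X$ be as in the statement, and let $p_0\in\cU$ be its $r_0$-jet. The Taylor polynomials $F_\lambda=j_0^rX(\cdot,\lambda)$ are $K$-equivariant. By Proposition~\ref{prop:kras} there is a sequence $(x,\lambda)\to(0,0)$ with $0\ne x\in V^H$ and $F_\lambda(x)=0$. All estimates below are along this sequence. By (\ref{eq:model}), the points $(\Lambda_xF_\lambda,x)$ converge to $(p_0,0)\in\cA$ and eventually lie in $\cA$. By (\ref{eq:loj}), zero is a simple eigenvalue of $DF_\lambda(x)$, and the product of the other eigenvalues has modulus at least $c|x|^k$ for some $c>0$.

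Since $G\TT=K$, there is $t\in\TT$ with $g=th\in G$. Let $\mu$ be a square root of $\chi(t)$ and put $x'=\mu x\in\TT x$. Then $F_\lambda(x')=0$, and $DF_\lambda(x')$ has the same spectrum as $DF_\lambda(x)$. Because $h$ is antilinear and fixes $x$,
\[
gx'=x',\qquad g(ix')=-ix'.
\]
Thus $DF_\lambda(x')$ preserves $V^g$, and its kernel $\RR\,ix'$ meets $V^g$ trivially. Let $A$ be the restriction of $DF_\lambda(x')$ to $V^g$. The eigenvalues of $A$ are among the nonzero eigenvalues of $DF_\lambda(x')$, and $\|DF_\lambda(x')\|\to0$. Hence $|\det A|\ge c|x|^k$ eventually, and $\|A^{-1}\|=O(|x|^{-k})$.

The map $\Phi(w)=w-A^{-1}X(w,\lambda)$ sends $V^g$ to itself. By Taylor's theorem,
\[
X(x',\lambda)=O(|x|^{r+1}),\qquad D_xX(w,\lambda)-DF_\lambda(x')=O(|w-x'|+|x|^r).
\]
On the closed ball of radius $|x|^{k+1}$ about $x'$ in $V^g$, the Lipschitz constant of $\Phi$ is therefore $O(|x|)$, and $\Phi$ moves the center by $O(|x|^{k+2})$. Eventually $\Phi$ is a contraction of this ball. Its fixed point is a nonzero zero of $X(\cdot,\lambda)$, and these zeros tend to the origin.
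\end{proof}

\begin{thm}[Ize's conjecture for large finite groups]\label{thm:large}
For every $n$ there is a number $B(n)$ such that every finite absolutely irreducible subgroup of $O(n)$ of order greater than $B(n)$ bifurcates generically. In particular, at most finitely many conjugacy classes of closed subgroups of $O(n)$ violate \textup{(I)}.
\end{thm}
\begin{proof}
Otherwise there is a sequence of counterexamples $G_i$ with $|G_i|\to\infty$. The group $K$ of Lemma~\ref{lem:limit} is absolutely irreducible, since it contains the $G_i$. For large $i$, the group $G_i$ satisfies the hypotheses of Proposition~\ref{prop:det}, and $\cP_0^{r_0}(G_i)=\cP_0^{r_0}(K)$. So $G_i$ bifurcates generically, a contradiction. The last assertion follows from Corollary~\ref{cor:cont}, as $O(n)$ has finitely many conjugacy classes of subgroups of each finite order.
\end{proof}

\subsection{A representation without tangency arcs}\label{sec:ex}
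An \emph{eigenvector} of a homogeneous map $F:V\to V$ is a vector $w\ne0$ with $F(w)\in\RR w$.

\begin{lemma}\label{lem:open}
Suppose $-I\in G$ and some homogeneous cubic equivariant has no eigenvector. Then there is a nonempty open subset of $\cP_0^3(G)$ such that no problem with $3$-jet in this subset bifurcates. In particular, $(V,G)$ does not bifurcate generically.
\end{lemma}
\begin{proof}
Equivariant maps are odd, so $\cP_0^3(G)$ consists of homogeneous cubics. Such a cubic $F$ has no eigenvector exactly when $|F(w)\wedge w|\ge c|w|^4$ for some $c>0$, and this is an open condition. If $X$ has $3$-jet $F$, then
\[
|X(w,\lambda)\wedge w|\ge\big(c-O(|\lambda|+|w|)\big)|w|^4 .
\]
So $X$ has no zeros with $w\ne0$ near $(0,0)$. The last assertion holds because truncation of jets is an open surjection.
\end{proof}

\subsubsection{The group}
Give $\CC^2$ the Hermitian product $\inner{x,y}=x_1\bar y_1+x_2\bar y_2$, and write $x=(u,v)$. The maps
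\[
q_1x=(iu,-iv),\qquad q_2x=(-v,u)
\]
generate the quaternion group $Q_8$. The antilinear isometry $Jx=(-\bar v,\bar u)$ commutes with $Q_8$ and satisfies $J^2=-I$. If $|x|=1$, then $x$ and $Jx$ form an orthonormal basis of $\CC^2$.

Let $V=\CC^2\oplus\CC^2\cong\RR^8$ and $\zeta=e^{2\pi i/5}$. Let $\Theta\subseteq O(V)$ be generated by the diagonal action of $Q_8$ together with
\[
a(x,y)=(\zeta x,\zeta^3y),\qquad s(x,y)=(y,Jx).
\]
We have $sas^{-1}=a^3$ and $s^4=-I$. Thus $\Theta$ is the central product of $\ZZ_5\rtimes\ZZ_8$ and $Q_8$, and has order $160$. The element $q_2^{-1}s^2$ is complex conjugation. Groups of this general kind appear in \cite{LM,L,LS}, and we claim no novelty for the representation itself.

\begin{lemma}
The representation $(V,\Theta)$ is absolutely irreducible.
\end{lemma}
\begin{proof}
A real linear map commuting with $\Theta$ preserves the two copies of $\CC^2$, which are the eigenspaces of $a+a^{-1}$. On each it commutes with a non-real scalar and with $Q_8$, and so is a complex scalar. It commutes with $s$ only if the two scalars are equal and real.
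\end{proof}

\subsubsection{The field}
Define maps of $\CC^2$ by
\begin{gather*}
L(x)=(v^3,-u^3),\qquad M(x)=(\bar uv^2,\bar vu^2),\\
C(x)=(|u|^2u,|v|^2v),\qquad Zx=(u,-v).
\end{gather*}
For $\eps\in\RR$, with $x=(u,v)$ as before, put
\begin{equation}\label{eq:f}
\begin{split}
f(x,y)={}&|y|^2x+\eps\big(JL(y)+8\inner{y,x}Jx\big)+\eps^2\big(8M(x)-64\inner{x,y}y\big)\\
&+4\eps^3\,\cl{uv}\,Zy-64\eps^4C(x),
\end{split}
\end{equation}
and define a homogeneous cubic field on $V$ by
\[
F_\eps(x,y)=\big(f(x,y),\,f(y,Jx)\big).
\]

The maps $L$, $M$ and $C$ commute with $q_1$ and $q_2$. Both $uv$ and $Z$ are unchanged by $q_1$ and change sign under $q_2$. So $f$ is $Q_8$-equivariant. It has real coefficients, and therefore $f(Jx,Jy)=Jf(x,y)$. Inspecting each term gives $f(\omega x,\omega^3y)=\omega f(x,y)$ whenever $\omega^5=1$; for the term $JL(y)$ this uses $\omega^{-9}=\omega$. These relations show that $F_\eps$ commutes with $Q_8$, $s$ and $a$.

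The field $F_0$ is the gradient of $|x|^2|y|^2/2$. Its eigenvectors form the sets $\{|x|=|y|\}$, $\{y=0\}$ and $\{x=0\}$, with the origin removed. The terms of order $\eps$ destroy the first set. Near the second, the eigenvector equations force $y\approx\eps L(x)$, and the effect of $y$ on $x$ is a vector field on the sphere $|x|=1$. The coefficients in (\ref{eq:f}) are chosen so that this field begins at order $\eps^4$ with a term that has no zeros.

\begin{thm}[Failure of Ize's conjecture]\label{thm:ex}
For all sufficiently small $\eps>0$, the field $F_\eps$ has no eigenvector. Hence no problem on $(V,\Theta)$ with $3$-jet close to $F_\eps$ bifurcates, and \textup{(I)} is false.
\end{thm}
\begin{proof}
The second assertion follows from the first by Lemma~\ref{lem:open}. Suppose that, along a sequence $\eps\downarrow0$, there are nonzero $(x,y)$ and real $\lambda$ with
\begin{equation}\label{eq:eig}
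f(x,y)+\lambda x=0,\qquad f(y,Jx)+\lambda y=0.
\end{equation}
Applying $s$ and rescaling, we may assume $|y|\le|x|=1$. The first equation gives $\lambda=-|y|^2+O(\eps)$, and the second then gives $(1-|y|^2)y=O(\eps)$. Along a subsequence, either $|y|\to1$ or $y=O(\eps)$.

\emph{Step 1: $|y|\to1$ is impossible.} Pair the two equations with $Jx$ and $Jy$ respectively, and divide by $\eps$. Since $|L|\le1$ on the unit ball,
\[
8|\inner{y,x}|\le1+o(1),\qquad 8|\inner{Jx,y}|\le1+o(1).
\]
This contradicts $|\inner{y,x}|^2+|\inner{y,Jx}|^2=|y|^2\to1$.

\emph{Step 2: identities on the unit sphere.} For $x=(u,v)$ with $|x|=1$, put
\begin{gather*}
P=u^4+v^4,\qquad Q=u^2v^2,\qquad D_\pm=u^3\bar v\pm\bar uv^3,\\
\nu=|u|^2-|v|^2,\qquad R=2\re(u^2\bar v^2),\qquad S=|u|^2u^8+|v|^2v^8 .
\end{gather*}
Using $\inner{w,Jx}=uw_2-vw_1$, we find
\begin{gather*}
L(x)=-D_-x-P\,Jx,\qquad M(x)=Rx+D_-Jx,\\
ZL(x)=D_+x+(u^4-v^4)Jx,\qquad \inner{C(x),Jx}=-\nu uv,\\
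JL(L(x))=(\bar v^9,-\bar u^9)=-\cl{uv(u^4-v^4)P}\,x-\bar S\,Jx .
\end{gather*}
The following identities are checked by expanding, with $|u|^2=(1+\nu)/2$ and $|v|^2=(1-\nu)/2$:
\begin{gather}
RD_-+\cl{D_-}P=\nu uv,\qquad 4|L(x)|^2=1+3\nu^2,\label{eq:id1}\\
2\,\cl{uv}\,(u^4-v^4)=D_-+\nu D_+,\label{eq:id2}\\
\im(\cl{uv}\,D_+)=\nu\im(u^2\bar v^2)=\im(P\bar Q),\label{eq:id3}\\
S=\tfrac12P^2-Q^2+\tfrac12\nu P(u^4-v^4),\label{eq:id4}\\
|P|^2=\nu^2+R^2,\qquad |D_+|^2=|uv|^2\nu^2+R^2 .\label{eq:id5}
\end{gather}

\emph{Step 3: the reduced equations.} By Step~1, $y=\eps z$ with $z$ bounded. Since $JL(Jx)=-L(x)$, the equations (\ref{eq:eig}) become
\begin{equation}\label{eq:one}
\begin{split}
0={}&\lambda x+\eps^2\big(|z|^2x+8\inner{z,x}Jx+8M(x)\big)\\
&+\eps^4\big(JL(z)-64\inner{x,z}z+4\,\cl{uv}\,Zz-64C(x)\big)
\end{split}
\end{equation}
and
\begin{equation}\label{eq:two}
(1+\lambda)z=L(x)-\eps^2\big(8\inner{Jx,z}Jz-64\inner{z,Jx}Jx\big)+O(\eps^4).
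\end{equation}
All error terms are uniform in $x$. It follows that
\[
z=L(x)+O(\eps^2),\qquad \lambda=-\eps^2\big(|L(x)|^2+8R\big)+O(\eps^4).
\]
Pair (\ref{eq:two}) with $x$. As $\inner{Jx,L(x)}=-\bar P$ and $\inner{JL(x),x}=\bar P$, we get
\begin{equation}\label{eq:zx}
\inner{z,x}+D_-=\eps^2\Big(8\bar P^2-D_-\big(|L(x)|^2+8R\big)\Big)+O(\eps^4).
\end{equation}
Now pair (\ref{eq:one}) with $Jx$. The coefficient of $\eps^2$ is $8(\inner{z,x}+D_-)$. Substituting (\ref{eq:zx}), using (\ref{eq:id2}) and dividing by $\eps^4$ gives
\begin{multline*}
64\bar P^2-8D_-|L(x)|^2-64RD_--\bar S\\
-64\cl{D_-}P+2(D_-+\nu D_+)+64\nu uv=O(\eps^2).
\end{multline*}
By (\ref{eq:id1}), this simplifies to
\begin{equation}\label{eq:hor}
64\bar P^2-\bar S+2\nu D_+-6\nu^2D_-=O(\eps^2).
\end{equation}
Finally, pair (\ref{eq:one}) with $x$ and take imaginary parts. Only the terms $JL(z)$ and $4\,\cl{uv}\,Zz$ contribute. By (\ref{eq:id3}),
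\begin{equation}\label{eq:ver}
4\im(P\bar Q)+\im\big(uv(u^4-v^4)P\big)=O(\eps^2).
\end{equation}
Passing to a limit point, we obtain a unit vector $x$ at which the left sides of (\ref{eq:hor}) and (\ref{eq:ver}) both vanish.

\emph{Step 4: there is no such vector.} By (\ref{eq:id5}), $|\nu|\le|P|$ and $|D_+|\le|P|$. Also $|D_-|\le|uv|\le\frac12$ and $|u^4-v^4|\le1$. Inserting (\ref{eq:id4}) in (\ref{eq:hor}) therefore gives
\[
|64P^2+Q^2|\le\big(\tfrac12+\tfrac12+2+3\big)|P|^2=6|P|^2 .
\]
The polynomials $P$ and $Q$ have no common zero on the sphere, so $P\ne0$. The ratio $\tau=Q/P$ satisfies $|\tau^2+64|\le6$. Hence $(\im\tau)^2\ge58$ and $|\tau|^2\le70$.

This has two consequences. First, $|\nu|\le|P|=|Q|/|\tau|\le1/28$, and so $|uv|=\frac12\sqrt{1-\nu^2}>0.4$. Second,
\[
|\im(P\bar Q)|=\frac{|\im\tau|}{|\tau|}\,|P||Q|\ge0.9\,|P||uv|^2 .
\]
But (\ref{eq:ver}) gives $4|\im(P\bar Q)|\le|uv||P|$. It follows that $3.6\,|uv|\le1$, a contradiction.
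\end{proof}

\begin{rems}
1) By Proposition~\ref{prop:kras}, every fixed point space of $(V,\Theta)$ has even dimension. By Corollary~\ref{cor:cont}, the group of all orthogonal symmetries of $F_\eps$ is finite for small $\eps>0$. In any counterexample of this type, the cubic terms must already break every continuous symmetry.\\
2) The proof of Theorem~\ref{thm:large} is by compactness and gives no value for $B(n)$. We do not know whether $8$ is the least dimension in which (I) fails, or whether it fails in some dimension not divisible by $8$.
\end{rems}

\end{document}
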